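# The Number of Gains in Eigenvalue-Preserving Observability-Blocking Controls for Generic Integrator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** State feedback at a few nodes can hide a mode of an integrator network from a set of measurement nodes without moving any eigenvalue. The number of nonzero gains that such a feedback needs is studied for strongly connected networks with $n$ nodes, order $N\ge2$ and generic directed weights. If a minimum cutset between actuation and measurement has $\kappa$ nodes and at least $\kappa+2$ nodes are actuated, then $Nn+6(\kappa+1)$ gains suffice. Conversely, every feedback that hides a nonzero eigenvalue and keeps the spectrum exactly has at least $N-1$ gains per node behind the cutset, however many actuators it uses. On a 3-connected graph with $\kappa+2$ actuators, it has at least $(N-1)(n-\kappa-2)$ gains. When the nodes also have generic self-weights, the constant in the cutset bound improves to $N$, and keeping exactly $r<Nn$ eigenvalues takes at least $r$ gains.

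## I. Introduction

An operator who suspects that some nodes of a network are monitored can apply feedback elsewhere to make the network unobservable from them. Al Maruf and Roy [1] designed such controls for synchronization networks. Tran and Al Maruf [2] extended the design to double-integrator networks (DINs) and higher order integrator networks. These controls keep every open-loop eigenvalue. They need only two more actuators than the size of a cutset between the actuation and measurement nodes.

The designs are sparse only in actuation, since each actuator reads the whole state. In the example of [2], all 44 gains are nonzero. The known ways of reading less, all for first-order networks, give something up. The regional design of [1] changes the spectrum. Moreno and Al Maruf [3] keep $h$ eigenvalues with $h$ gains per actuator, or all eigenvalues with a full-order observer. Li et al. [4] use only existing edges and keep the consensus value, but not the spectrum. We know of no lower bound on the number of gains that grows with the network.

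We therefore ask how many nonzero gains are needed to block observability while keeping the eigenvalues. Assigning an arbitrary spectrum takes as many parameters as there are states [5], but that count does not apply here. The target is the open-loop spectrum, which the zero gain already attains. In fact, Section IV gives arbitrarily long platoons in which 36 gains hide a mode and keep all $2n$ eigenvalues. The answer depends on the graph.

Our contributions, all for generic weights and order $N\ge2$, are as follows.

1) With the actuator count of [2], a nonzero eigenvalue can be hidden using one gain per preserved eigenvalue, plus at most $6(\kappa+1)$ gains. Here $\kappa$ is the minimum cutset size (Theorem 1).

2) Hiding a nonzero eigenvalue while keeping all eigenvalues takes at least $N-1$ gains per *competing node*, a notion defined by disjoint paths (Theorem 2). All nodes behind a minimum cutset compete. So do all unactuated nodes of a 3-connected graph with $\kappa+2$ actuators.

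3) With self-weights at the nodes, the rate of one gain per eigenvalue is optimal, up to the number of states on or behind the cutset (Theorem 3). The bound of Theorem 2 also extends, with a loss of one, to dynamic controllers that do not duplicate the hidden eigenvalue (Theorem 4). Its cutset case extends to undirected weights (Theorem 5).

The lower bounds come from fixing the controller and varying the network. The limiting step is an elementary version of Mori's bend-and-break idea [6], carried out by rescaling as in [7]. The use of nonvanishing minors to rule out the limit follows Friedland [8].

Section II formulates the problem, and Section III contains the results. Section IV gives an example, and Section V concludes.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph on $n$ nodes, without loops. Write $\mathcal N(i)=\{j:(j,i)\in\mathcal E\}$ and $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. For $N\ge2$, the integrator network of [2] is

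$$
s_i^{(N)}=-\sum_{l=0}^{N-1}\sum_{j\in\mathcal N(i)}w^l_{ji}\big(s_i^{(l)}-s_j^{(l)}\big)+u_i .
$$

We call this the *Laplacian model*. The DIN is the case $N=2$. In the *anchored model*, each node has the further term $-\sum_l w_{ii}^l s_i^{(l)}$. This is one of the non-Laplacian networks allowed in the remarks of [2].

Throughout, the weights are positive and *generic*, meaning algebraically independent over $\mathbb Q$. Almost every choice of weights is generic. Opposite edges have independent weights, except in Theorem 5.

Inputs act on a set $\mathcal Q$ of $q$ actuation nodes. The adversary sees all states at a set $\mathcal M$ of measurement nodes. These two sets are nonempty and disjoint. The feedback is $u=\sum_l F_l s^{(l)}$, and $\|F\|_0$ is the number of nonzero entries of $F=[F_0\ \cdots\ F_{N-1}]$.

Let $L_l$ be the Laplacian of the weights $w^l$, with any self-weights added to its diagonal. Let $\hat B$ have the unit vectors $\mathbf e_i$, $i\in\mathcal Q$, as columns. Put

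$$
P(\lambda)=\lambda^NI+\sum_{l=0}^{N-1}\lambda^lL_l,\qquad K(\lambda)=\hat B\sum_{l=0}^{N-1}\lambda^lF_l .
$$

The open-loop and closed-loop characteristic polynomials are $\chi=\det P$ and $\chi_F=\det(P-K)$. A closed-loop eigenvector for $\mu$ has the form $(\hat v,\mu\hat v,\dots,\mu^{N-1}\hat v)$. Hence $\mu$ is unobservable exactly when some $\hat v\ne0$ satisfies

$$
\big(P(\mu)-K(\mu)\big)\hat v=0,\qquad \hat v_{\mathcal M}=0. \tag{1}
$$

We then say that $F$ *hides* $\mu$.

As in Theorems 1 and 3 of [2], we hide a nonzero eigenvalue. This is no restriction in the anchored model, where $0$ is not an eigenvalue. In the Laplacian model it is no restriction for *relative* feedback, meaning $K(\lambda)\mathbf 1\equiv0$, with $\chi_F=\chi$. Indeed, $0$ then has algebraic multiplicity $N$, and the consensus motion gives a Jordan chain of length $N$. So $\mathbf 1$ spans the kernel of $P(0)-K(0)$.

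For $S\subseteq\mathcal V$, let $\rho(S)$ be the largest number of node-disjoint directed paths from $\mathcal Q$ to $S$. Paths of length zero are allowed. Put $\kappa=\rho(\mathcal M)$.

A *cutset* $\mathcal V_{cut}$ is a set of nodes meeting every path from $\mathcal Q$ to $\mathcal M$. By Menger's theorem, a minimum cutset has $\kappa$ nodes. Let $\mathcal V_1$ be the nodes reachable from $\mathcal Q$ by paths that avoid the cutset. The nodes *behind* the cutset are $\mathcal V_2=\mathcal V\setminus(\mathcal V_1\cup\mathcal V_{cut})$.

Finally, a node $i\notin\mathcal Q$ is *competing* if

$$
\rho(\mathcal N[i]\cup\mathcal M)<\rho(\mathcal N[i])+\rho(\mathcal M).
$$

Thus its neighborhood competes with the measurement nodes for paths from the actuators. The set $\mathcal C$ of competing nodes can be found by maximum-flow computations.

## III. Main Results

We first describe the network at one of its eigenvalues. We then give the sparse design, the lower bound, and the extensions.

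### A. Structure of a Generic Mode

**Lemma 1:** *In either model, let $\mu\neq0$ be an open-loop eigenvalue. Every proper principal minor of $P(\mu)$ is nonzero. Moreover,*

$$
P(\mu)=DYH,
$$

*where $D$ is an invertible diagonal matrix, $H=\operatorname{diag}(h)$, and $Y$ is the Laplacian of $\mathcal G$ for complex edge weights $y$. The entries of $(y,h)$ are algebraically independent over $\mathbb Q$.*

**Proof:** Let $e$ run over the edges, and also over the pairs $(i,i)$ in the anchored model. Let $\nu$ be the number of these indices. Put $x_e=\mu^{-N}\sum_lw_e^l\mu^l$. Then $P(\mu)=\mu^NX$, where $X=I+L(x)$ and $L(x)$ is formed from $x$ as $L_l$ is from $w^l$. The $N\nu$ weights can be recovered from $x$, $\mu$ and $w^1,\dots,w^{N-1}$. Hence $\mathbb Q(x)$ has transcendence degree at least $\nu-1$.

We claim that the polynomial $f=\det(I+L(\cdot))$ is irreducible. It has total degree one in the variables of each row. A nontrivial factorization would therefore split the rows into two nonempty classes. Since $f(0)=1$, it would give

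$$
f(x',x'')=f(x',0)\,f(0,x'').
$$

Strong connectivity provides a simple directed cycle that meets both classes. Set the variables of its $t$ edges to one and all others to zero. The identity becomes $2^t-1=2^t$, which is false.

The rational polynomials vanishing at $x$ form a prime ideal of height at most one that contains $f$. They are therefore the multiples of $f$. A proper principal minor of $I+L(\cdot)$ has constant term one and omits the variables of some row. So it does not vanish at $x$. It follows that $\ker X$ is spanned by a vector $v\in\mathbb Q(x)^n$ with no zero entry. Normalize $v_1=1$.

In the Laplacian model, choose $\theta,c_1,\dots,c_n$ algebraically independent over $\mathbb Q(x)$. In the anchored model, choose $\theta$ transcendental over $\mathbb Q(x)$ and take $c=\mathbf 1$. Put

$$
h_i=\theta/v_i,\qquad Y=\operatorname{diag}(c)XH^{-1},\qquad D=\mu^N\operatorname{diag}(c)^{-1}.
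$$

Then $Y\mathbf 1=0$, so $Y$ is a Laplacian of $\mathcal G$. In the Laplacian model, $Yh=c$. In both models $\mathbb Q(y,h)$ therefore contains $\theta$, $c$ and $x$. Its transcendence degree is at least $|\mathcal E|+n$, which is the number of entries of $(y,h)$. ∎

With $Y$ as above, define

$$
\mathcal H=\{s\in\mathbb C^n:(Ys)_i=0\text{ for }i\notin\mathcal Q\},\qquad \mathcal H_S=\{s\in\mathcal H:s_S=0\}.
$$

Feedback changes only the rows in $\mathcal Q$. So (1) implies $H\hat v\in\mathcal H_{\mathcal M}$, whatever the gain is. Part (a) of the next lemma is a Laplacian form of the classical disjoint-path rank formula [9].

**Lemma 2:** *For every $S\subseteq\mathcal V$:*

*(a) $\dim\mathcal H_S=q-\rho(S)$.*

*(b) If $\rho(S\cup\mathcal M)<\rho(S)+\kappa$, there is $g\in\mathbb Q(y)^n$, supported on $S$, with $g^T\mathbf 1=1$ and $g^Ts=0$ for all $s\in\mathcal H_{\mathcal M}$.*

**Proof:** (a) The proper principal submatrices of $Y$ are invertible. Hence $\mathcal H$ is parametrized by $s=\Gamma(y)s_{\mathcal Q}$, where $\Gamma$ is a rational matrix function. We show that the rows of $\Gamma$ indexed by $S$ have rank $\rho(S)$.

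By Menger's theorem, some set $S'$ of $\rho(S)$ nodes meets all paths from $\mathcal Q$ to $S$. Let $S''$ be the nodes outside $S'$ that cannot be reached from $\mathcal Q$ while avoiding $S'$. They are unactuated, and their in-neighbors lie in $S'\cup S''$. Their equations determine $s_{S''}$ from $s_{S'}$. Since $S\subseteq S'\cup S''$, the rank is at most $\rho(S)$.

Conversely, take $\rho(S)$ disjoint paths to $S$, each meeting $\mathcal Q$ only at its first node. Extend them to a spanning forest directed away from the roots $\mathcal Q$. Give the forest edges weight one and all other edges weight zero. At these weights $\Gamma$ is defined, and $\Gamma s_{\mathcal Q}$ is constant on each tree. The rank there is at least $\rho(S)$, and the generic rank is no smaller.

(b) By (a), the space $\mathcal H_S+\mathcal H_{\mathcal M}$ has dimension $q-\rho(S)-\kappa+\rho(S\cup\mathcal M)<q$. We use a Doob transform to show that it does not contain $\mathbf 1$.

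Choose $\gamma\in\mathbb C^q$ algebraically independent over $\mathbb Q(y)$, and put $s^*=\Gamma(y)\gamma$. Then $s^*\notin\mathcal H_S+\mathcal H_{\mathcal M}$. Also $s^*$ has no zero entry, because $\Gamma\mathbf 1=\mathbf 1$. Define new weights $y'_{ji}=y_{ji}s^*_j$. They are algebraically independent, since a relation among them would give a relation among the $y_{ji}$ on setting $\gamma=\mathbf 1$.

The Laplacian of $y'$ agrees with $Y\operatorname{diag}(s^*)$ in all rows outside $\mathcal Q$. So its spaces $\mathcal H'_S$ and $\mathcal H'_{\mathcal M}$ satisfy $\mathbf 1\notin\mathcal H'_S+\mathcal H'_{\mathcal M}$. This says that a linear system over $\mathbb Q(y')$ has no solution. The field isomorphism $y'\mapsto y$ then gives $\mathbf 1\notin\mathcal H_S+\mathcal H_{\mathcal M}$.

Since $\mathbf 1\in\mathcal H$, no vector of $\mathcal H_{\mathcal M}$ agrees with $\mathbf 1$ on $S$. Linear duality over $\mathbb Q(y)$ gives $g$. ∎

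### B. A Design with One Gain per Eigenvalue

In the following design, all actuators but one read just three nodes. They fix the shape of the hidden mode. The remaining actuator restores the required eigenvalues. This reduction to one input is in the spirit of Heymann's lemma [10]. The steps are collected in the appendix.

**Theorem 1:** *Consider either model, and let $\mu\ne0$ be an open-loop eigenvalue. Assume that $q\ge\kappa+2$, or that $\mu$ is real and $q\ge\kappa+1$. Let $\psi$ be a real divisor of $\chi$ of degree $r$ with $\psi(\mu)=0$. Then some real $F$ hides $\mu$ and satisfies*

$$
\psi\mid\chi_F,\qquad \|F\|_0\le r+6(\kappa+1).
$$

*In the Laplacian model, this feedback is relative whenever $\lambda^N\mid\psi$. In particular, $Nn+6(\kappa+1)$ gains suffice to keep all eigenvalues.*

**Proof:** Keep only $\kappa+2$ actuators, or $\kappa+1$ if $\mu$ is real. This cannot increase $\rho(\mathcal M)$. By Lemma 2(a), the space $\mathcal U=H^{-1}\mathcal H_{\mathcal M}$ has dimension at least two, or at least one if $\mu$ is real. In the latter case it is defined by real equations.

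Fix $o\in\mathcal Q$. The differences $s_j-s_o$ determine $s\in\mathcal U$, because $s_{\mathcal M}=0$. We can therefore choose $\hat v\in\mathcal U$ and a matrix

$$
G=[\,\mathbf e_j-\mathbf e_o\ \ \ \mathbf e_{j'}-\mathbf e_o\,]^T,\qquad j,j'\ne o,
$$

as follows. If $\mu$ is not real, then $G\hat v=(1,\sqrt{-1})^T$. If $\mu$ is real, then $\hat v$ is real and $G\hat v\neq0$.

Let $T(\lambda)$ be $P(\lambda)$ without row $o$. It has rank $n-1$ for every $\lambda$. At nonzero eigenvalues this follows from Lemma 1, and at zero from the invertibility of a grounded Laplacian. Write $T(\mu)\hat v=Ez$, where $E$ inserts the rows indexed by $\mathcal Q\setminus\{o\}$.

For a $(q-1)\times2$ matrix $\Theta(\lambda)=\Theta_0+\lambda\Theta_1$, put $T_\Theta=T-E\Theta G$. Let $\mathcal A$ be the complex affine space of all such $\Theta$ with

$$
\Theta(\mu)G\hat v=z,\qquad \Theta(\bar\mu)G\bar{\hat v}=\bar z. \tag{2}
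$$

The two equations coincide when $\mu$ is real. Every $\Theta\in\mathcal A$ satisfies $T_\Theta(\mu)\hat v=0$.

We claim that some real $\Theta\in\mathcal A$ makes $T_\Theta(\lambda)$ of rank $n-1$ for all $\lambda$. Let $\mathcal B_\lambda\subseteq\mathcal A$ be the algebraic set on which the rank drops at $\lambda$.

First, every $\mathcal B_\lambda$ is a proper subset. For $\lambda\notin\{\mu,\bar\mu\}$, the value $\Theta(\lambda)$ is arbitrary on $\mathcal A$: once it is prescribed, the choice of $G\hat v$ lets us solve (2) for $\Theta_1$. The value $\Theta(\lambda)=0$ gives full rank.

For $\lambda=\mu$, the kernel of $T(\mu)$ is spanned by $v=H^{-1}\mathbf 1$. Its entries are distinct, so $Gv\ne0$. Choose $\xi\in\mathbb C^2$ with $\xi^TG\hat v=1$ and $\xi^TGv\neq0$, and take $\Theta\in\mathcal A$ with $\Theta(\mu)=z\xi^T$. If $T_\Theta(\mu)s=0$, then $s-(\xi^TGs)\hat v$ is a multiple of $v$. It is also annihilated by $\xi^TG$, so it is zero. Thus the rank is $n-1$. The case $\lambda=\bar\mu$ follows by conjugation.

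Second, $\mathcal B_\lambda$ has codimension at least two for all but finitely many $\lambda$. The vector $v_\lambda=\operatorname{adj}(P(\lambda))\mathbf e_o$ lies in $\ker T(\lambda)$. Its entry $o$ has larger degree in $\lambda$ than its other entries. Hence $Gv_\lambda\ne0$ with finitely many exceptions.

Take a nonexceptional $\lambda\notin\{\mu,\bar\mu\}$, and suppose that $\zeta^TT_\Theta(\lambda)=0$ with $\zeta\neq0$. Put $\xi^T=\zeta^TE\Theta(\lambda)$. Then

$$
\zeta^TT(\lambda)=\xi^TG,\qquad \xi\ne0,\qquad \xi^TGv_\lambda=0 .
$$

So $\lambda$ determines the pair $(\zeta,\xi)$ up to a common factor. For this pair, $\zeta^TE\Theta(\lambda)=\xi^T$ is either unsolvable or imposes two independent affine conditions.

The set $\{(\lambda,\Theta):\Theta\in\mathcal B_\lambda\}$ therefore has dimension less than $\dim\mathcal A$. Since $\mathcal A$ is invariant under conjugation, its real points are Zariski dense. This proves the claim.

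Apply $\Theta_0Gs+\Theta_1G\dot s$ at $\mathcal Q\setminus\{o\}$. This uses at most $6(\kappa+1)$ gains. By the Popov–Belevitch–Hautus test, the resulting system is controllable from $u_o$.

The polynomial $\chi_F$ depends affinely on the gain row at $o$, and every real monic polynomial of degree $Nn$ can be attained. So $\psi\mid\chi_F$ is a solvable system of $r$ real linear equations in that row. It has a solution with at most $r$ nonzero entries. Now $P(\mu)-K(\mu)$ is singular, and its kernel lies in $\ker T_\Theta(\mu)=\operatorname{span}(\hat v)$. Hence (1) holds.

Finally, in the Laplacian model $(P-K)\mathbf 1=\lambda^N\mathbf 1-\sigma(\lambda)\mathbf e_o$ with $\deg\sigma<N$. If $\lambda^N\mid\chi_F$, multiplying by the adjugate shows that $\lambda^N$ divides $\sigma\operatorname{adj}(P-K)\mathbf e_o$. The vector $\operatorname{adj}(P-K)\mathbf e_o$ is nonzero at $0$, because $T_\Theta(0)$ has full rank. So $\sigma=0$. ∎

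Unlike the design of [2], this one does not aim to keep the other eigenvectors. If $r<Nn$, it also makes no promise about the eigenvalues outside $\psi$.

### C. A Lower Bound from the Network Topology

A gain with $k$ nonzero entries that keeps the spectrum of one generic network also keeps the spectra of a family of networks of codimension at most $k$. We will find a large space of weight changes that meets this family in only finitely many points. The changed weights may be complex.

Call a family $(R_i)_{i\in J}$ of rank-one matrices *full at $\mu$* if

$$
\det\Big(P(\mu)+\sum_{i\in J}z_iR_i\Big)=\sum_{\emptyset\ne I\subseteq J}\alpha_I\prod_{i\in I}z_i,\qquad\text{with every }\alpha_I\ne0. \tag{3}
$$

**Lemma 3:** *Use the factorization of Lemma 1, and let $Y_i$ be row $i$ of $Y$. Let $J$ be a proper subset of $\mathcal V$. For $i\in J$, let $g_i\in\mathbb Q(y)^n$ be supported on $\mathcal N[i]$, with $g_i^T\mathbf 1=1$. Put*

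$$
\phi_i=(Y_ih)\,g_i^T-(g_i^Th)\,Y_i,\qquad R_i=\mathbf e_i\phi_iH .
$$

*Then each $R_i$ is a Laplacian of $\mathcal G$ with complex weights, and the family is full at $\mu$.*

**Proof:** The row $\phi_i$ is supported on $\mathcal N[i]$, and $\phi_iH\mathbf 1=\phi_ih=0$. So $R_i$ is a Laplacian.

Up to a nonzero factor, $\alpha_I$ is the determinant of $Y$ with row $i$ replaced by $\phi_i$ for each $i\in I$. This determinant is a polynomial in $h$ over $\mathbb Q(y)$. By Lemma 1, it suffices to show that this polynomial is not zero.

Replacing $h$ by $h+\tau\mathbf 1$ changes $\phi_i$ to $\phi_i-\tau Y_i$. Column $i$ of $\operatorname{adj}Y$ is $\pi_i\mathbf 1$, where $\pi_i\ne0$ is a principal minor. The coefficient of $(-\tau)^{|I|-1}$ in the determinant is therefore

$$
\sum_{i\in I}\pi_i\,\phi_i\mathbf 1=\sum_{i\in I}\pi_iY_ih .
$$

The rows $Y_i$, $i\in I$, are linearly independent because $I\ne\mathcal V$. So this linear form in $h$ is nonzero. ∎

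For a full family and an integer $\ell\ge1$, define

$$
\mathcal W_\ell=\Big\{\sum_{i\in J}\delta_i(\lambda)R_i:\ \delta_i\in\mathbb C[\lambda],\ \deg\delta_i\le\ell,\ \delta_i(\mu)=0\Big\}.
$$

These changes leave $P(\mu)$ fixed. In a DIN, they trade position weights against velocity weights.

**Lemma 4:** *Let $P$ be any square polynomial matrix with a family $(R_i)_{i\in J}$ that is full at $\mu$. Then $\dim\mathcal W_\ell=\ell|J|$. Further, let $\Phi(\lambda,Z)$ be a polynomial in $\lambda$ and the entries of a matrix $Z$, such that*

$$
\Phi\Big(\mu,P(\mu)+\sum_iz_iR_i\Big)=0\quad\text{for all }z. \tag{4}
$$

*Fix $\beta\ne0$. Then the set of $\Delta\in\mathcal W_\ell$ for which*

$$
\Phi\big(\lambda,P(\lambda)+\Delta(\lambda)\big)\equiv b(\lambda)\det\big(P(\lambda)+\Delta(\lambda)\big) \tag{5}
$$

*holds for some polynomial $b$ with $b(\mu)=\beta$ is bounded.*

**Proof:** Let $\eta_i(\tau)$, $i\in J$, be polynomials that vanish at $0$ and are not all zero. Then

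$$
d_\eta(\tau):=\det\Big(P(\mu)+\sum_i\eta_i(\tau)R_i\Big)\not\equiv0. \tag{6}
$$

Indeed, the term of (3) with $I=\{i:\eta_i\not\equiv0\}$ has strictly larger degree than every other term. Taking the $\eta_i$ linear shows that the $R_i$ are linearly independent. This gives the dimension.

Suppose that $\Delta_t=\sum_{i,l}c_{il,t}(\lambda-\mu)^lR_i$ is a sequence of solutions tending to infinity, with polynomials $b_t$. Put

$$
\epsilon_t=\Big(\max_{i,l}|c_{il,t}|^{1/l}\Big)^{-1},
$$

so that $\epsilon_t\to0$. The numbers $c_{il,t}\epsilon_t^l$ have largest modulus one. Along a subsequence, $\Delta_t(\mu+\epsilon_t\tau)$ therefore converges to some $\sum_i\eta_i(\tau)R_i$ as in (6).

Substitute $\lambda=\mu+\epsilon_t\tau$ in (5). Uniformly for bounded $\tau$, the left side tends to zero by (4), and the determinant tends to $d_\eta(\tau)$. Choose a circle about $0$ on which $d_\eta$ has no zero. On this circle, $b_t(\mu+\epsilon_t\tau)\to0$ uniformly. The maximum principle gives $b_t(\mu)\to0$, which contradicts $b_t(\mu)=\beta$. ∎

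We use three standard facts about complex algebraic sets [11].

- **(A1)** Suppose that an algebraic set is defined over a field generated over $\mathbb Q$ by $k$ numbers. At a point having $\nu$ coordinates algebraically independent over $\mathbb Q$, its local dimension is at least $\nu-k$. This holds because the point has transcendence degree at least $\nu-k$ over that field.
- **(A2)** Each further equation satisfied by the point lowers the local dimension by at most one.
- **(A3)** A projection of an algebraic set is constructible. Hence it is finite if it is bounded.

**Theorem 2:** *Consider the Laplacian model. If $F$ hides a nonzero eigenvalue and $\chi_F=\chi$, then*

$$
\|F\|_0\ge(N-1)\,|\mathcal C|.
$$

**Proof:** Let $k=\|F\|_0$, and take $\mu$ and $\hat v$ from (1). For each $i\in\mathcal C$, apply Lemma 2(b) with $S=\mathcal N[i]$ to obtain $g_i$. Lemma 3 gives a full family $(R_i)_{i\in\mathcal C}$.

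Both $g_i^T$ and $Y_i$ annihilate $H\hat v\in\mathcal H_{\mathcal M}$, so $R_i\hat v=0$. Thus $\hat v$ lies in the kernel of $P(\mu)+\sum z_iR_i-K(\mu)$ for all $z$. This proves (4) for

$$
\Phi(\lambda,Z)=\det\big(Z-K(\lambda)\big).
$$

Keep $K$ fixed. For complex weights $w'$, let $P_{w'}$ be the corresponding matrix, and consider

$$
\mathcal Z=\{w':\det(P_{w'}-K)\equiv\det P_{w'}\}.
$$

This algebraic set contains the actual weights $w$. It is defined over the field generated by the $k$ nonzero gains. By (A1), it has codimension at most $k$ at $w$.

The matrices $P+\mathcal W_{N-1}$ form an affine subspace of the weight space through $w$, of dimension $(N-1)|\mathcal C|$. By (A2), its intersection with $\mathcal Z$ has local dimension at least $(N-1)|\mathcal C|-k$. By Lemma 4 with $b=1$, the intersection is bounded, so it is finite by (A3). Hence $(N-1)|\mathcal C|-k\le0$. ∎

**Corollary 1:** *Under the assumptions of Theorem 2:*

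*(a) $\|F\|_0\ge(N-1)|\mathcal V_2|$ for every minimum cutset.*

*(b) If $\mathcal G$ stays strongly connected whenever at most $q-\kappa$ nodes are deleted, then $\|F\|_0\ge(N-1)(n-q)$.*

**Proof:** (a) For $i\in\mathcal V_2$, the set $\mathcal N[i]\cup\mathcal M$ lies in $\mathcal V_{cut}\cup\mathcal V_2$. So $\rho(\mathcal N[i]\cup\mathcal M)=\kappa$. Since $\rho(\mathcal N[i])\ge1$, node $i$ competes.

(b) Let $i\notin\mathcal Q$. Suppose that a set $S'$ of at most $q-\kappa$ nodes meets all paths from $\mathcal Q$ to $\mathcal N[i]$. Then $S'\setminus\{i\}$ meets all paths from $\mathcal Q$ to $i$. Some actuator lies outside $S'$, since $\kappa\ge1$. This contradicts the assumed connectivity. By Menger's theorem,

$$
\rho(\mathcal N[i])+\kappa>q\ge\rho(\mathcal N[i]\cup\mathcal M),
$$

so $i$ competes. ∎

We add three remarks.

1) Take $q=\kappa+2$ on a 3-connected graph, that is, one that stays strongly connected after deleting at most two nodes. The least number of gains then lies between $(N-1)(n-q)$ and $Nn+6(q-1)$. This holds even for a single measurement node.

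2) A feedback that reads $p$ nodes has at most $Npq$ gains. So $pq\ge(1-1/N)|\mathcal C|$: a design with few actuators needs many sensors.

3) The proof uses only the transcendence degree of the gains. Thus $(N-1)|\mathcal C|$ of them must be algebraically independent.

### D. Extensions to Other Networks and Controllers

For anchored networks we can recover the constant $N$. We can also bound the cost of keeping only part of the spectrum.

**Theorem 3:** *Consider the anchored model. Let $F$ be any gain, and let $r=\deg\gcd(\chi,\chi_F)$ be the number of eigenvalues it keeps.*

*(a) If $r=Nn$ and $F$ hides an eigenvalue, then $\|F\|_0\ge N(n-|\mathcal V_1|)$ for every minimum cutset.*

*(b) If $r<Nn$, then $\|F\|_0\ge r$.*

**Proof:** Let $k=\|F\|_0$. The roots of $\chi$ are simple and nonzero. Indeed, its discriminant and constant term are nonzero polynomials in the weights, as one sees by setting the edge weights to zero.

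Choose $c_1,\dots,c_n$ algebraically independent over the field of the weights. Multiply both $P$ and $K$ on the left by $\operatorname{diag}(c)$, and keep the same names. The new $K$ still has $k$ nonzero coefficients.

Let $\mathcal P$ be the space of polynomial matrices with entries of degree at most $N$ on the diagonal, of degree at most $N-1$ on the edges, and zero elsewhere. The new $P$ has algebraically independent coordinates in $\mathcal P$.

At any eigenvalue $\mu$, the matrices $R_i=\mathbf e_i\mathbf e_i^T$, $i\in J$, form a full family for every $J\subseteq\mathcal V$. This follows from Lemma 1, because $\alpha_I$ is the principal minor of $P(\mu)$ on $\mathcal V\setminus I$. Moreover, we now have $P+\mathcal W_N\subseteq\mathcal P$.

(a) Take $J=\mathcal V_{cut}\cup\mathcal V_2$. Then $\mathcal M\subseteq J$ and $\rho(J)=\kappa$. Lemma 2(a) gives $\mathcal H_J=\mathcal H_{\mathcal M}$. So the hidden vector $\hat v$ vanishes on $J$, and $R_i\hat v=0$ for $i\in J$. The dimension count of Theorem 2, applied in $\mathcal P$ with $\mathcal W_N$, gives $k\ge N|J|$.

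(b) Put $d=Nn-r$. Let $a$ and $b$ be the monic quotients of $\chi$ and $\chi_F$ by their greatest common divisor. Both have degree $d$. Choose a root $\mu$ of $a$. Since $\chi$ has simple roots, $\chi_F(\mu)\ne0$ and $b(\mu)\ne0$. Take $J=\mathcal V$.

Consider the triples $(P',a',b')$, with $P'\in\mathcal P$ and $a',b'$ monic of degree $d$, that satisfy

$$
a'\det(P'-K)\equiv b'\det P'. \tag{7}
$$

The triple $(P,a,b)$ is one of them. Impose $P'\in P+\mathcal W_N$ and $d$ further equations: $b'(\mu)=b(\mu)$, and the coefficients of $\lambda,\dots,\lambda^{d-1}$ in $a'$ equal those in $a$. By (A1) and (A2), the resulting set has local dimension at least $Nn-k-d=r-k$ at $(P,a,b)$.

On this set $P'(\mu)=P(\mu)$. Evaluating (7) at $\mu$ gives $a'(\mu)=0$, so $a'=a$. Apply Lemma 4 with $\Phi=a(\lambda)\det(Z-K(\lambda))$, which satisfies (4) because $a(\mu)=0$. By (A3), only finitely many $P'$ occur. For $P'=P$, equation (7) forces $b'=b$. So $(P,a,b)$ is isolated, and $r-k\le0$. ∎

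In the anchored model, the least number of gains for the task of Theorem 1 therefore lies between

$$
\min\{r,\ N(n-|\mathcal V_1|)\}\qquad\text{and}\qquad r+6(\kappa+1).
$$

Next consider a dynamic controller $\dot\xi=A_c\xi+B_c\mathbf x$, $u=C_c\xi+F\mathbf x$, where $\mathbf x$ is the network state. Observer-based controllers have this form.

**Theorem 4:** *Consider the Laplacian model. Suppose that the closed loop has characteristic polynomial $b\chi$ for some polynomial $b$, and has an unobservable eigenvalue $\mu\neq0$ with $b(\mu)\ne0$. Then $(A_c,B_c,C_c,F)$ has at least $(N-1)|\mathcal C|-1$ nonzero entries.*

**Proof:** Split $B_c$ into blocks as $F$ is split, and put $B_c(\lambda)=\sum_l\lambda^lB_{c,l}$. The closed-loop characteristic polynomial is $\Phi(\lambda,P(\lambda))$, where

$$
\Phi(\lambda,Z)=\det\begin{bmatrix}Z-K(\lambda)&-\hat BC_c\\-B_c(\lambda)&\lambda I-A_c\end{bmatrix}.
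$$

At $(\mu,P(\mu))$ this matrix has a nonzero kernel vector $(\hat v,\hat\xi)$ with $H\hat v\in\mathcal H_{\mathcal M}$. So (4) holds for the family used in Theorem 2.

Let $k$ be the number of nonzero entries. Consider the pairs $(w',b')$ with $\deg b'\le\deg b$ and $\Phi(\lambda,P_{w'})\equiv b'\det P_{w'}$. Impose $P_{w'}\in P+\mathcal W_{N-1}$ and $b'(\mu)=b(\mu)$. By (A1) and (A2), the local dimension at $(w,b)$ is at least $(N-1)|\mathcal C|-k-1$. By Lemma 4 and (A3), only finitely many $w'$ occur, and $w'=w$ forces $b'=b$. So this dimension is zero. ∎

Suppose the controller has order $n_c$ and reads $p$ state coordinates. With $A_c$ in rational canonical form, it has at most $n_c(p+q+2)+pq$ nonzero entries. For fixed $p$ and $q$, its order must therefore grow linearly with $|\mathcal C|$.

Finally, symmetric weights are not generic in the sense of Section II. The cutset bound holds for them as well.

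**Theorem 5:** *Consider the Laplacian model on a connected undirected graph, with weights $w_{ij}^l=w_{ji}^l$ that are otherwise algebraically independent. Let $q>\kappa$. If $F$ hides a nonzero eigenvalue and $\chi_F=\chi$, then $\|F\|_0\ge(N-1)|\mathcal V_2|$ for every minimum cutset.*

**Proof:** Let $\mu$ and $\hat v$ be as in (1). Define $x$ and $f$ as in Lemma 1, with one variable per undirected edge. The polynomial $f$ has degree one in each variable. Its restriction to two adjacent edges is $1+2x_e+2x_{e'}+3x_ex_{e'}$, which does not factor. So adjacent edges belong to the same irreducible factor, and $f$ is irreducible. As in Lemma 1, a nonzero rational polynomial that omits some variable cannot vanish at $x$.

Consider the equations

$$
\big((I+L(x))s\big)_{\mathcal V_2}=0,\qquad s_{\mathcal M}=0,
$$

in the unknowns $s_i$, $i\in\mathcal V_{cut}\cup\mathcal V_2$. They omit all edges at $\mathcal V_1$, and $\mathcal V_1\ne\emptyset$ because $q>\kappa$.

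Take $\kappa$ disjoint paths from $\mathcal Q$ to $\mathcal M$. Each contains exactly one cutset node and stays in $\mathcal V_2$ afterwards. Set the variables to one on these final segments and to zero elsewhere. The equations then force $s=0$, directly off the segments and by back-substitution from $\mathcal M$ along them. So some maximal minor of the system is a nonzero polynomial, and it does not vanish at the actual $x$. Hence $\hat v$ vanishes on $\mathcal V_{cut}\cup\mathcal V_2$.

Choose a forest $J$ of $|\mathcal V_2|$ edges within $\mathcal V_{cut}\cup\mathcal V_2$ that joins every node of $\mathcal V_2$ to the cutset. For $e=\{i,j\}\in J$, put $R_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$. Then $R_e\hat v=0$.

Up to a power of $\mu$, the coefficient $\alpha_I$ is the mixed derivative of $f$ in the variables of $I$, evaluated at $x$. This derivative omits those variables. Its value at zero is the Gram determinant of the incidence vectors of the forest $I$, which is nonzero. So the family is full at $\mu$. The dimension count of Theorem 2, in the space of symmetric weights, completes the proof. ∎

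## IV. Example

Consider a DIN platoon: a path on $n\ge11$ nodes with edges in both directions and generic directed weights. Take the Laplacian model with $\mathcal Q=\{2,3,4\}$, and let $\mu\ne0$ be any eigenvalue. We compare two adversaries. Each is adjacent to the actuators, and each has $\kappa=1$.

If $\mathcal M=\{5\}$, then $\mathcal C=\{5,\dots,n\}$. By Theorems 1 and 2, the least number of gains that hides $\mu$ and keeps all eigenvalues lies between $n-4$ and $2n+12$.

If $\mathcal M=\{1\}$, then $\mathcal C=\{1\}$, and 36 gains suffice for every $n$. To see this, write the first row of $P$ as $(\lambda^2+\omega,\,-\omega,\,0,\dots,0)$, where $\omega=w_{21}^0+\lambda w_{21}^1$. Put

$$
\sigma(\lambda)=(\omega,\ \lambda^2+\omega,\ 0,\dots,0)^T .
$$

Then $P\sigma$ has degree at most four and is supported on rows 2 and 3.

Let $v$ span $\ker P(\mu)$. By Lemma 1, $v_7\,\omega(\mu)\ne0$. Choose a real polynomial $\gamma$ of degree at most one with $\gamma(\mu)=v_1/(v_7\,\omega(\mu))$. The matrix $P\,(I+\gamma\sigma\mathbf e_7^T)$ has determinant $\chi$. Its kernel at $\mu$ contains the nonzero vector

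$$
\hat v=v-\gamma(\mu)v_7\,\sigma(\mu),\qquad\text{with }\hat v_1=0 .
$$

This matrix differs from $P$ only in the entries $(2,7)$ and $(3,7)$, by polynomials of degree at most five. In rows 2 and 3, cancel each highest term $\lambda^t\mathbf e_j^T$ of the difference by subtracting a multiple of $\lambda^{t-2}$ times row $j$. Each round lowers the degree by one and widens the support by one column on each side.

Four rounds use only rows $4,\dots,10$. They leave a difference of degree at most one in columns $3,\dots,11$. These row operations preserve the determinant and the kernel. The result is $P-K$ for a feedback with at most $2\cdot9\cdot2=36$ gains.

Moving the adversary from node 1 to node 5 thus changes the number of gains from bounded to linear in $n$, while the cutset size stays the same.

## V. Conclusions

In a generic integrator network, a small minimum cutset reduces the actuators needed for observability blocking. But if a nonzero eigenvalue is hidden and the spectrum is kept, the number of gains is at least proportional to the number of nodes behind that cutset. One gain per eigenvalue suffices, apart from a term proportional to the cutset size. For anchored networks this rate is optimal, up to the number of states on or behind the cutset.

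Several questions remain open. In the Laplacian model, our bounds differ by a factor of about $N/(N-1)$ when almost all nodes compete, and we have no general matching design when few do. The results also do not cover hiding the consensus eigenvalue, or keeping the spectrum only approximately.

## Appendix

**Algorithm 1: Observability blocking with few gains.** The notation is that of Theorem 1.

1) Select $\mu\ne0$ and the divisor $\psi$ of $\chi$. Keep $\kappa+2$ actuators, or $\kappa+1$ if $\mu$ is real, and call one of them $o$.

2) Solve $(P(\mu)s)_i=0$ for $i\notin\mathcal Q$, with $s_{\mathcal M}=0$. Choose a solution $\hat v$ and the matrix $G$ as in the proof of Theorem 1.

3) Choose a real solution $(\Theta_0,\Theta_1)$ of (2), and apply $\Theta_0Gs+\Theta_1G\dot s$ at $\mathcal Q\setminus\{o\}$. For almost every choice, the network is controllable from $u_o$.

4) Write $\psi\mid\chi_F$ as $\deg\psi$ linear equations in the gains at $o$, and take a basic solution.
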